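\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}
\newtheorem{requirement}{Requirement}

\begin{document}
\title{Almost Optimal Branch-Decompositions of Rational Matroids Using Optimal Directions}
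\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the branch-width of a matroid given by a rational matrix. Known algorithms that come close to the optimal width $k$ take time exponential in $k$. We give a deterministic polynomial-time algorithm that finds a branch-decomposition of width $k\,2^{O(\sqrt{\log k})}=k^{1+o(1)}$. The bound depends neither on the size of the matrix nor on its conditioning, and it extends to subspace arrangements and to the $\QQ$-rank-width of graphs. The main step is an $n^{o(1)}$-approximation for the sparsest cut of the connectivity function of an $n$-element rational matroid, although rank queries alone cannot beat the ratio $\sqrt{n/\ln n}$. The method comes from subspace clustering. The adjacency matrix built from optimal directions tolerates intersections between the spans of clusters, and we turn this tolerance into lower bounds that hold for all cuts at once.
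\end{abstract}

\section{Introduction}
A set of vectors has small branch-width if it can be clustered hierarchically so that the span of each cluster meets the span of the other vectors in only a few dimensions \cite{RS}. This parameter plays for matroids the role that treewidth plays for graphs. Treewidth $k$ can be approximated in polynomial time within a factor $O(\sqrt{\log k})$ \cite{FHL}, using the theory of flows and sparse cuts \cite{LR,ARV}. To our knowledge, no comparable algorithm is known for linear matroids. A matroid has no edges on which to route a flow, and for general submodular functions the sparsest cut cannot be approximated within $o(\sqrt{n/\ln n})$ from polynomially many function values \cite{SF}.

This leaves the question of whether a polynomial loss is still necessary when the matroid is given by a matrix. We show that over the rationals it is not. Our starting point is Rahmani's analysis \cite{Rahmani} of Matrix Factorization based Clustering (MFC). That work identifies MFC with a search for optimal directions, and explains its robustness to intersecting subspaces through the innovative components of the clusters.

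\noindent\textbf{Summary of contributions:} All the algorithms below are deterministic and run in time polynomial in the bit length of the input.

\noindent$\bullet$ For every rational matrix of branch-width $k$, we find a branch-decomposition of width $k^{1+o(1)}$ (Theorem~\ref{thm:width}). The same holds for subspace arrangements and for $\QQ$-rank-width (Corollary~\ref{cor:arr}).

\noindent$\bullet$ We approximate the sparsest cut of a rational matroid with $K$ terminals within a factor $2^{O(\sqrt{\log K})}$ (Theorem~\ref{thm:cut}).

\noindent$\bullet$ We show that MFC, applied after the points have been mixed inside suitable groups, gives strong linear lower bounds on matroid connectivity (Theorem~\ref{thm:cert}). These bounds take the place of flows.

\subsection{Notation and Definitions}
The columns $\bd_i$ of a matrix $\bD$ are indexed by a set $E$ with $|E|=n\ge2$. For $X\subseteq E$, we write $\bar X=E\setminus X$, $\bD_X$ for the columns in $X$, and $r(X)=\rank\bD_X$. The submatrix of $\bP$ with rows $X$ and columns $Y$ is $\bP_{XY}$. The \emph{size} of a rational object is its bit length, and $\log$ has base 2.

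To \emph{contract} a set $C$ means to pass to the quotient by $\spn\bD_C$ and remove the columns in $C$. The new rank function is $r(X\cup C)-r(C)$. A \emph{minor} is obtained by contractions and deletions.

\noindent\textbf{Connectivity:} The connectivity of $X$ is
\begin{align*}
\lambda(X)&=\dim(\spn\bD_X\cap\spn\bD_{\bar X})\\
&=r(X)+r(\bar X)-r(E).
\end{align*}
A subscript indicates that $r$ or $\lambda$ refers to another matrix or to a minor. Two standard facts \cite{Oxley} are
\begin{align}
|\lambda(X)-\lambda(Y)|&\le|X\triangle Y|,\label{eq:lip}\\
\lambda_N(X\cap E')&\le\lambda(X),\label{eq:minor}
\end{align}
where $N$ is any minor and $E'$ is its set of columns.

\noindent\textbf{Branch-width:} A branch-decomposition is a tree whose internal nodes have degree three and whose leaves are the elements of $E$. Each edge displays a partition $(X,\bar X)$ of the leaves. The width of the tree is the largest $\lambda(X)$ over its edges, and the branch-width is the least width of such a tree.

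\subsection{Data Model}
The model is a worst-case one. Nothing is assumed about the distribution of the points or the angles between their spans.

\begin{datamodel}
The data is an arbitrary matrix $\bD\in\QQ^{m\times n}$. For the cut problem, a set $W\subseteq E$ of $K\ge2$ terminals is also given. If $Z\subseteq E$ has terminals on both sides, its sparsity is
\[
\phi_W(Z)=\frac{\lambda(Z)}{\min\{|Z\cap W|,\,|W\setminus Z|\}}.
\]
The least sparsity of such a set is denoted by $\phi_W^*$.
\end{datamodel}

\section{Related Work}
Oum and Seymour \cite{OS} find a decomposition of width at most $3k+1$ in time $8^kn^{O(1)}$, which is polynomial for $k=O(\log n)$. Korhonen and Oum \cite{KO} find an optimal one in time $2^{O(k^2)}n^{O(1)}$. Both algorithms use only rank queries. The algorithms for represented matroids in \cite{HO,JKO,CKO} and for $\QQ$-rank-width in \cite{OSV} are also at least exponential in $k$.

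Some loss is necessary in polynomial time. Bonnet \cite{Bonnet} recently proved that approximating the branch-width of graphs within any constant factor is NP-hard. This carries over to rational matrices through cycle matroids \cite{HM,MT}.

The closest work on the cut problem is by Svitkina and Fleischer \cite{SF}. They obtain the ratio $O(\sqrt{n/\ln n})$ for all nonnegative submodular functions, prove a matching query lower bound, and conclude that better results require more restricted models. We are not aware of a better published ratio for general rational matroids. A square-root ratio for cuts corresponds to a roughly quadratic bound on the width.

Several of our tools are borrowed. Metric relaxation and ball growing come from graph partitioning \cite{LR}. The mixing step is a coarse form of the scaling of Barthe and Forster \cite{Barthe,Forster}, in the block version that arises for Brascamp--Lieb inequalities. Its analysis by a determinant potential follows the scaling literature \cite{GGOW}, and Hardt and Moitra \cite{HardtMoitra} used such scaling for subspace recovery. The linking step is Tutte's linking theorem \cite{Tutte}. The recursion from cuts to decompositions is that of \cite{OS}. The new ingredient is the certificate (\ref{eq:Lambda}), together with the choice of groups that makes it large.

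\subsection{A Brief Overview of Optimal Directions}
Let the columns of $\bV$ be the right singular vectors of $\bD$ with nonzero singular values. MFC \cite{CK} builds its adjacency matrix from $\bP=\bV\bV^T$, the orthogonal projection onto the row space. We call $\bP$ the \emph{MFC matrix} of $\bD$. It is rational when $\bD$ is rational.

Rahmani \cite[Lemma 1]{Rahmani} showed that, for $\bd_i\ne\mathbf 0$, an optimal direction $\bc_i^*$ of
\[
\min_{\bc}\ \|\bD^T\bc\|_2\quad\text{subject to}\quad\bc^T\bd_i=1
\]
satisfies $\bd_j^T\bc_i^*=\bP_{ij}/\bP_{ii}$. He then bounded the false connections, which are the weights between different clusters, by testing this program on directions of innovation. His bounds concern planted clusters and involve the spread of the points inside them. We use directions of innovation for every partition of the data.

\section{Analyzing Cuts through Certificates}
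To approximate $\phi_W^*$, an algorithm has to bound $\lambda$ from below on exponentially many sets. We do this with linear inequalities.

We regard a symmetric function $x$ on $W\times W$ with $x(i,i)=0$ as a vector indexed by unordered pairs. For $R\subseteq E$, let $\delta_R(i,j)=1$ if exactly one of $i,j$ lies in $R$, and let $\delta_R(i,j)=0$ otherwise.

\begin{requirement}\label{req}
A certificate is a linear function $\Lambda$ of $x$ that satisfies
\[
\Lambda(\delta_R)\le\lambda(R)\qquad\text{for every }R\subseteq E.
\]
\end{requirement}

Let $\calM$ be the polytope of all $x$ with entries in $[0,1]$ that satisfy the triangle inequalities and
\begin{equation}\label{eq:spread}
\sum_{i\in W}x(i,c)\ge1\qquad\text{for every }c\in W.
\end{equation}
We call its elements metrics, although distinct points may be at distance zero. If $R$ is a sparsest cut, then
\begin{equation}\label{eq:xstar}
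x^*=\frac{\delta_R}{\min\{|R\cap W|,\,|W\setminus R|\}}
\end{equation}
lies in $\calM$, and every certificate has $\Lambda(x^*)\le\phi_W^*$. It is therefore enough to find, for each $x\in\calM$, either a sparse cut or a certificate that is large at $x$.

\begin{remark}
The coefficients of a certificate may be negative. Our certificates use negative terms to pay for changing the data before MFC is applied.
\end{remark}

\section{Theoretical Studies}
We first relate MFC to connectivity, then construct the certificates, and then derive the algorithms. All proofs are in the appendix. The guarantees use the following quantity.

\begin{definition}
For $K\ge2$, let $J=\lceil\sqrt{\log K}\,\rceil$ and
\[
\alpha(K)=64\,J^3\,16^J=2^{O(\sqrt{\log K})}.
\]
\end{definition}

\subsection{The Connection Between MFC and Matroid Connectivity}
Directions of innovation contribute nothing to the false connections across a partition. Only the intersection of the two spans contributes, and each of its dimensions contributes a bounded amount.

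\begin{lemma}\label{lm:false}
Let $\bP$ be the MFC matrix of a real matrix $\bD$. For every $X\subseteq E$,
\begin{equation}\label{eq:false}
\sum_{i\in X,\,j\notin X}\bP_{ij}^2=\tr\big(\bP_{XX}-(\bP_{XX})^2\big)\le\frac{\lambda(X)}4.
\end{equation}
\end{lemma}

The lemma is elementary. Its left side is the familiar variance of a determinantal counting variable \cite{Lyons}, and the relation between blocks of $\bP$ and connectivity also appears in \cite{Villacis}.

By itself, (\ref{eq:false}) can be useless, because $\bP$ may be almost diagonal for badly conditioned data. We repair this by replacing the points of a group with linear combinations that have the same span.

\begin{lemma}[Mixing]\label{lm:mix}
Let $\bF=[\bF_{S'}\ \bF_{T'}]\in\QQ^{q\times2q}$, where $\bF_{S'}$ and $\bF_{T'}$ are nonsingular. Let the columns be partitioned into groups, each contained in $S'$ or in $T'$. In polynomial time one can find an invertible rational matrix $\bG$, block diagonal with respect to the groups, such that the MFC matrix $\bP$ of $\bF\bG$ satisfies
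\[
\tfrac15\bI\preceq\bP_{QQ}\preceq\tfrac45\bI\qquad\text{for every group }Q.
\]
\end{lemma}

By the identity in (\ref{eq:false}), each group $Q$ then sends squared weight at least $\frac4{25}|Q|$ to the other groups. The conditioning of $\bF$ affects only the running time, through its logarithm. The next lemma supplies matrices of the required form.

\begin{lemma}[Linking]\label{lm:link}
Let $S,T\subseteq E$ be disjoint. In polynomial time one can find a set $Z$ with $S\subseteq Z\subseteq\bar T$, subsets $S'\subseteq S$ and $T'\subseteq T$ with $|S'|=|T'|=q:=\lambda(Z)$, and a matrix $\bF\in\QQ^{q\times2q}$ that represents a minor of $\bD$ on $S'\cup T'$ and has $\bF_{S'}$ and $\bF_{T'}$ nonsingular.
\end{lemma}

\subsection{A Certificate for Every Metric}
Mixing preserves the connectivity of a union of groups. Any other cut must first be rounded to such a union, at a cost of one for each point that is moved. In terms of a metric, the cost is the radius of the groups and the gain is the distance between them. The following lemma finds groups for which the gain exceeds the cost.

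\begin{lemma}[Grouping]\label{lm:group}
Given a rational $x\in\calM$, one can find in polynomial time a radius $\rho>0$, disjoint sets $S,T\subseteq W$, and a map $\pi:S\cup T\to W$ such that
\begin{enumerate}
\item[(a)] $x(i,\pi(i))\le\rho$ for all $i\in S\cup T$;
\item[(b)] $x(\pi(i),\pi(j))\ge4\rho$ whenever $\pi(i)\ne\pi(j)$;
\item[(c)] $\pi(S)\cap\pi(T)=\emptyset$;
\item[(d)] $\rho\min\{|S|,|T|\}\ge4/\alpha(K)$.
\end{enumerate}
\end{lemma}

We call $\pi(i)$ the center of $i$. Algorithm~\ref{alg:cert} combines the four lemmas.

\begin{algorithm}
\caption{Certificate Using Optimal Directions}\label{alg:cert}
\textbf{Input.} $\bD$, $W$, and a rational metric $x\in\calM$.

\smallbreak
\textbf{1. Grouping.} Obtain $\rho,S,T,\pi$ from Lemma~\ref{lm:group}.

\smallbreak
\textbf{2. Linking.} Obtain $Z,q,S',T',\bF$ from Lemma~\ref{lm:link}. If $q=0$, return $Z$ and $\Lambda=0$.

\smallbreak
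\textbf{3. Mixing.} Group the elements of $E'=S'\cup T'$ by their centers, and obtain $\bG$ from Lemma~\ref{lm:mix}.

\smallbreak
\textbf{4. Direction search.} Compute the MFC matrix $\bP$ of $\bF\bG$.

\smallbreak
\textbf{Output:} The set $Z$ and the function $\Lambda$ in (\ref{eq:Lambda}).
\end{algorithm}

The function it returns is
\begin{equation}\label{eq:Lambda}
\Lambda(y)=2\sum_{i,j\in E'}\bP_{ij}^2\,y(\pi(i),\pi(j))-\sum_{i\in E'}y(i,\pi(i)),
\end{equation}
where the first sum runs over ordered pairs.

\begin{theorem}\label{thm:cert}
Under Data Model 1, Algorithm~\ref{alg:cert} runs in polynomial time, its output $\Lambda$ satisfies Requirement~\ref{req}, and
\[
\Lambda(x)\ge\frac{2\,\phi_W(Z)}{\alpha(K)}.
\]
The absolute values of the coefficients of $\Lambda$ sum to at most $2K$. The size of $\Lambda$ is bounded by a polynomial in the size of $\bD$ that does not depend on $x$.
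\end{theorem}

\subsection{A Guarantee for Sparsest Cut}
Algorithm~\ref{alg:cut} collects certificates until every metric has been excluded.

\begin{algorithm}
\caption{Sparse Cut}\label{alg:cut}
\textbf{Input.} $\bD$ and $W$. Set $\calM_1=\calM$ and $t=1$.

\smallbreak
\textbf{1.} Let $x_t$ be the point of $\calM_t$ with least $\ell_2$-norm.

\smallbreak
\textbf{2.} Run Algorithm~\ref{alg:cert} on $x_t$ to obtain $Z_t$ and $\Lambda_t$. Set $\varphi_t=\min_{\tau\le t}\phi_W(Z_\tau)$.

\smallbreak
\textbf{3.} Let $\calM_{t+1}$ be the set of $x\in\calM$ with $\Lambda_\tau(x)\le\varphi_t/\alpha(K)$ for all $\tau\le t$.

\smallbreak
\textbf{4.} If $\varphi_t>0$ and $\calM_{t+1}\ne\emptyset$, increase $t$ and go to Step 1.

\smallbreak
\textbf{Output:} The sparsest of $Z_1,\dots,Z_t$.
\end{algorithm}

\begin{theorem}\label{thm:cut}
Under Data Model 1, Algorithm~\ref{alg:cut} runs in polynomial time and returns a set $Z$ with
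\[
\phi_W(Z)\le\alpha(K)\,\phi_W^*.
\]
\end{theorem}

For $W=E$ the ratio is $n^{o(1)}$. The uniform objective $\lambda(Z)/(|Z||\bar Z|)$ of \cite{SF} lies between $\phi_E(Z)/n$ and $2\phi_E(Z)/n$, so it is approximated within $2\alpha(n)$.

\subsection{Guarantees for Branch-Width}
The ratio in Theorem~\ref{thm:cut} depends only on the number of terminals. This lets us remove $n$ from the width bound, because the complement of a set $X$ can be replaced by $\lambda(X)$ terminals.

\begin{lemma}\label{lm:reduce}
For $X\subseteq E$, one can find in polynomial time a set $W\subseteq\bar X$ with $|W|=\lambda(X)$ and a minor $N$ on $X\cup W$ such that $\lambda_N(Y)=\lambda(Y)$ for all $Y\subseteq X$.
\end{lemma}

\begin{algorithm}
\caption{Decomposition with Target Width $K$}\label{alg:width}
\textbf{Input.} $\bD$ and an integer $K\ge2$. Starting from $E$, split each set $X$ with $|X|\ge2$ as follows.

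\smallbreak
\textbf{1.} If $\lambda(X)<K$, split off any one element of $X$.

\smallbreak
\textbf{2.} Otherwise obtain $N$ and $W$ from Lemma~\ref{lm:reduce}, and run Algorithm~\ref{alg:cut} on them to obtain $Z$. If the sparsity of $Z$ in $N$ is less than 1, split $X$ into $X\cap Z$ and $X\setminus Z$. If it is not, report failure.

\smallbreak
\textbf{Output:} The tree of splits, with its root suppressed.
\end{algorithm}

The following theorem is the main result.

\begin{theorem}\label{thm:width}
Let $\bD$ be a rational matrix of branch-width $k$. Run Algorithm~\ref{alg:width} for $K=2,3,\dots$ until it succeeds. This takes time polynomial in the size of $\bD$ and gives a branch-decomposition of width at most
\begin{equation}\label{eq:width}
k\cdot2^{O(\sqrt{\log(k+1)})}.
\end{equation}
\end{theorem}

Branch-width is defined in the same way when $\lambda$ is replaced by another symmetric set function. Two such functions reduce to Theorem~\ref{thm:width} through a gadget in the style of \cite{HO}.

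\begin{corollary}\label{cor:arr}
A decomposition of width (\ref{eq:width}), where $k$ is the optimal width, can be found in polynomial time for each of the following functions.
\begin{enumerate}
\item[(i)] For subspaces $\calL_1,\dots,\calL_n\subseteq\QQ^m$ given by bases,
\[
\mu(X)=\dim\Big(\sum_{i\in X}\calL_i\cap\sum_{i\notin X}\calL_i\Big).
\]
\item[(ii)] For a matrix $\bA\in\QQ^{n\times n}$,
\[
\mu(X)=\rank\bA_{X\bar X}+\rank\bA_{\bar XX}.
\]
\end{enumerate}
\end{corollary}

If $\bA$ is the adjacency matrix of a graph, the optimal width in (ii) is twice its $\QQ$-rank-width. The $\QQ$-rank-width is at most the clique-width \cite[Lemma 3.2]{OSV}, and the binary rank of a $0$--$1$ matrix is at most its rational rank. So for a graph of clique-width $k$, we also obtain in polynomial time an ordinary rank-decomposition of width $k^{1+o(1)}$.

\subsection{Comparison with Rank Query Algorithms}
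The hard instance of \cite{SF} is itself a subspace clustering problem. Take two $p$-dimensional subspaces that intersect in $s$ dimensions, and let clusters $E_1$ and $E_2$ consist of $n/2$ points from each. We say that the points are in general position if, for all $X$,
\begin{equation}\label{eq:gp}
r(X)=\min\Big\{2p-s,\ \sum_{a=1}^2\min\{|X\cap E_a|,p\}\Big\}.
\end{equation}
For $2p-s=n/2$, the function $\lambda/2$ is the function $f_2$ of \cite[Section 3.1]{SF}. It is shown there that, if $s=\omega(\sqrt{n\ln n})$ and the labels are random, polynomially many queries cannot distinguish it from the corresponding function of a uniform matroid. With access to the coordinates, the clusters can be found for much larger intersections.

\begin{corollary}\label{cor:two}
Suppose a rational matrix satisfies (\ref{eq:gp}), where $|E_1|=|E_2|=n/2\ge2p-s$. If $s<p/\alpha(n)$, then the partition $\{E_1,E_2\}$ can be recovered exactly in polynomial time.
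\end{corollary}

For the instance above this allows $s=n^{1-o(1)}$, for every rational realization of the matroid.

\subsection*{Conclusion}
The robustness of optimal directions to intersecting spans leads to subpolynomial approximation ratios for the sparsest cut and the branch-width of every rational matroid. The results are asymptotic, and neither the constants nor the running times are practical. Lemma~\ref{lm:group} is the only step that loses more than a constant factor, and we do not know whether a polylogarithmic ratio is possible. Lemmas~\ref{lm:false} and~\ref{lm:mix} use the order of the real numbers, so the method does not cover matrices over finite fields.

\appendices

\section{Proofs of the Main Results}
We use three classical polynomial-time algorithms.

\noindent(A1) Gaussian elimination over $\QQ$ computes ranks, inverses, and matrices that represent minors. For a symmetric rational matrix $\bH$, it either confirms $\bH\succeq0$ or finds a rational $\bu$ with $\bu^T\bH\bu<0$ \cite{GLS}.

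\noindent(A2) For two matroids on a set $E_0$ with polynomial-time rank functions $r_1,r_2$, matroid intersection finds a common independent set $I$ and a set $U\subseteq E_0$ with $|I|=r_1(U)+r_2(E_0\setminus U)$ \cite{Edmonds}.

\noindent(A3) For a system of rational linear inequalities, convex quadratic programming either detects infeasibility or finds the exact solution of least $\ell_2$-norm, which is rational \cite{KTK}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cert}}\\
By Lemma~\ref{lm:group}(d), the sets $S$ and $T$ are nonempty. Since $S\subseteq Z\subseteq\bar T$, the sparsity of $Z$ is defined and
\begin{equation}\label{eq:q}
q=\lambda(Z)\ge\phi_W(Z)\min\{|S|,|T|\}.
\end{equation}
If $q=0$, all claims are immediate, so let $q\ge1$. By Lemma~\ref{lm:group}(c), each group lies in $S'$ or in $T'$, and Lemma~\ref{lm:mix} applies.

\emph{Requirement~\ref{req}.} Fix $R\subseteq E$ and put
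\[
R'=\{i\in E':\pi(i)\in R\}.
\]
Both $R'$ and $E'\setminus R'$ are unions of groups. Multiplication by $\bG$ preserves the span of each group, so $\lambda_{\bF\bG}(R')=\lambda_{\bF}(R')$. Lemma~\ref{lm:false}, applied to $\bF\bG$, gives
\begin{align*}
2\sum_{i,j\in E'}\bP_{ij}^2\,\delta_R(\pi(i),\pi(j))
&=4\sum_{i\in R',\,j\in E'\setminus R'}\bP_{ij}^2\\
&\le\lambda_{\bF}(R').
\end{align*}
An element $i\in E'$ lies in $R'\triangle(R\cap E')$ exactly when $\delta_R(i,\pi(i))=1$. By (\ref{eq:lip}) and then (\ref{eq:minor}),
\begin{align*}
\lambda_{\bF}(R')&\le\lambda_{\bF}(R\cap E')+\sum_{i\in E'}\delta_R(i,\pi(i))\\
&\le\lambda(R)+\sum_{i\in E'}\delta_R(i,\pi(i)).
\end{align*}
The two displays together give $\Lambda(\delta_R)\le\lambda(R)$.

\emph{The value at $x$.} Every eigenvalue $\theta$ of a block $\bP_{QQ}$ lies in $[\frac15,\frac45]$, so $\theta(1-\theta)\ge\frac4{25}$. Summing the identity in (\ref{eq:false}) over the groups gives
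\[
\sum_{i,j:\ \pi(i)\ne\pi(j)}\bP_{ij}^2\ge\frac4{25}\,|E'|=\frac{8q}{25}.
\]
Parts (a) and (b) of Lemma~\ref{lm:group} now yield
\[
\Lambda(x)\ge2\cdot4\rho\cdot\frac{8q}{25}-2q\rho=\frac{14}{25}\,q\rho\ge\frac{q\rho}2.
\]
By (\ref{eq:q}) and part (d), this is at least $2\phi_W(Z)/\alpha(K)$.

\emph{Coefficients and running time.} We have $\sum_{i,j}\bP_{ij}^2=\tr\bP=q$ and $|E'|=2q\le K$. Hence the absolute values of the coefficients sum to at most $4q\le2K$. Steps 2--4 depend on $x$ only through $S,T,\pi$. Their running time, and thus the size of $\Lambda$, is polynomial in the size of $\bD$ alone. Step 1 is polynomial by Lemma~\ref{lm:group}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cut}}\\
Write $\alpha=\alpha(K)$. Suppose the algorithm stops in round $t$. If $\varphi_t=0$, the output is optimal. Otherwise $\calM_{t+1}$ is empty, so the metric $x^*\in\calM$ in (\ref{eq:xstar}) violates one of the added constraints. For some $\tau\le t$ we then have
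\[
\varphi_t/\alpha<\Lambda_\tau(x^*)\le\phi_W^*,
\]
which proves the ratio.

Now suppose the algorithm continues after round $t$. Then $\varphi_t\ge2/K$, because $\lambda$ is integer valued. Theorem~\ref{thm:cert} gives $\Lambda_t(x_t)\ge2\varphi_t/\alpha$, while $\Lambda_t(x_{t+1})\le\varphi_t/\alpha$. The bound on the coefficients therefore gives
\[
\|x_{t+1}-x_t\|_2\ge\frac1{2K}\cdot\frac{\varphi_t}{\alpha}\ge\frac1{\alpha K^2}.
\]
The sequence $\varphi_t$ is nonincreasing, so $\calM_{t+1}\subseteq\calM_t$. Since $x_t$ has least norm in the convex set $\calM_t$, we have $\langle x_t,x_{t+1}-x_t\rangle\ge0$. Consequently
\[
\|x_{t+1}\|_2^2\ge\|x_t\|_2^2+\frac1{\alpha^2K^4}.
\]
Every point of $\calM$ has squared norm at most $K^2/2$. So there are at most $\alpha^2K^6$ rounds, which is polynomial in $K$.

By Theorem~\ref{thm:cert}, one fixed polynomial bounds the size of every added constraint. Thus each $\calM_t$ has a description of polynomial size, and (A3) performs Steps 1 and 4 in polynomial time. In particular, each $x_t$ has polynomial size, so Step 2 is polynomial as well. \hfill$\square$

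\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:width}}\\
We use the following standard fact, whose proof is recalled in the next section.

\begin{lemma}\label{lm:tree}
If $h\ge2$ leaves of a branch-decomposition are marked, then some edge has at least $h/3$ marked leaves on each side.
\end{lemma}

First we show that every set produced by Algorithm~\ref{alg:width} has connectivity at most $K$. This holds for $E$, and Step 1 preserves it by (\ref{eq:lip}). In Step 2 we therefore have $|W|=\lambda(X)=K$. If the sparsity of $Z$ in $N$ is less than 1, then Lemma~\ref{lm:reduce} and (\ref{eq:lip}) give
\begin{align*}
\lambda(X\cap Z)=\lambda_N(X\cap Z)&\le\lambda_N(Z)+|Z\cap W|\\
&<|W\setminus Z|+|Z\cap W|=K.
\end{align*}
The same argument for the complement of $Z$ in $N$ gives $\lambda(X\setminus Z)<K$. Neither part equals $X$, since $\lambda(X)=K$, so both parts are nonempty. A run without failure thus makes $n-1$ splits and gives width at most $K$.

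Next suppose that the run with target $K$ fails. Mark the elements of $W$ in an optimal decomposition of $\bD$. Lemma~\ref{lm:tree} gives a set $R$ with $\lambda(R)\le k$ and at least $K/3$ terminals on each side. By (\ref{eq:minor}), the optimal sparsity in $N$ is at most $3k/K$. The returned set has sparsity at least 1, so Theorem~\ref{thm:cut} implies
\begin{equation}\label{eq:fail}
K\le3k\,\alpha(K).
\end{equation}

The run with $K=n$ never reaches Step 2, since $\lambda\le n/2$. Hence there are fewer than $n$ runs. Each $N$ is computed directly from $\bD$, so the total time is polynomial.

If $k=0$, every nonzero column lies outside the span of the others. Then $\lambda$ vanishes and the output has width 0. Let $k\ge1$, and let $K^*$ be the first successful target. If $K^*=2$ we are done. Otherwise (\ref{eq:fail}) holds for $K=K^*-1$. There is an absolute integer constant $C$ with $\alpha(K)\le C\sqrt K$ for all $K\ge2$, so $K^*-1\le9C^2k^2$. As $\alpha$ is nondecreasing, a second use of (\ref{eq:fail}) gives
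\[
K^*\le1+3k\,\alpha(9C^2k^2)=k\cdot2^{O(\sqrt{\log(k+1)})}.
\]
This proves the theorem. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:arr}}\\
(i) Replace every $\calL_i$ by $\calL_i'=\calL_i\cap\sum_{j\ne i}\calL_j$. This does not change $\mu$. Indeed, a vector in the intersection that defines $\mu(X)$ has the form $\sum_{i\in X}\bu_i=\sum_{i\notin X}\bu_i$ with $\bu_i\in\calL_i$, and this equation puts each $\bu_i$ in $\calL'_i$. Also $s_i:=\dim\calL_i'=\mu(\{i\})\le k$.

Indices with $s_i=0$ can be attached anywhere at the end, so we set them aside. If no index remains, every decomposition has width 0. Otherwise at least two remain, because $\mu$ is unchanged and nonzero.

Multiply a basis of $\calL_i'$ by an $s_i\times3s_i$ Vandermonde matrix with nodes $1,\dots,3s_i$. This gives $3s_i$ vectors, any $s_i$ of which span $\calL_i'$. Let $\bD$ consist of all these vectors. Its branch-width is at most $k$: in an optimal tree for $\mu$, replace leaf $i$ by any binary tree on its vectors, and note that every new edge cuts off a set of rank at most $s_i$.

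Apply Theorem~\ref{thm:width} to $\bD$, and let $w$ be the resulting width. For each $i$, Lemma~\ref{lm:tree} gives an edge $e_i$ of the resulting tree with at least $s_i$ of the vectors of $i$ on each side. The span of either side of $e_i$ therefore contains $\calL_i'$. Subdivide $e_i$ and attach a new leaf $i$ there.

Consider a segment of an old edge, and let $(Z,\bar Z)$ be the partition of the vectors that it displays. If the new leaf $i$ is on the side of $Z$, then $Z$ contains one whole side of $e_i$, so $\calL_i'\subseteq\spn\bD_Z$. The same holds for $\bar Z$. The partition of the new leaves displayed by this segment thus has $\mu\le\lambda(Z)\le w$. The edge at a new leaf has $\mu\le k$. Take the smallest subtree containing the new leaves and suppress its nodes of degree two. Its width is at most $\max\{w,k\}$.

(ii) Let $\calL_i=\spn\{\be_i,\bA\be_i\}$, where $\be_i$ is the $i$th standard basis vector. Then $\dim\sum_{i\in X}\calL_i=|X|+\rank\bA_{\bar XX}$. So the function in (i) equals the function in (ii). \hfill$\square$

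\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:two}}\\
Run Algorithm~\ref{alg:cut} with $W=E$, and let $Z$ be the smaller side of the output. Since $\lambda(E_1)=s$ and $p\le n/2$,
\[
\lambda(Z)\le\frac{\alpha(n)\,s\,|Z|}{n/2}<\frac{p\,|Z|}{n/2}\le\min\{p,|Z|\}\le r(Z).
\]
Hence $r(\bar Z)<r(E)=2p-s\le|\bar Z|$, and $\bar Z$ is dependent. Find a minimal dependent subset $C\subseteq\bar Z$.

Since $r(C)<2p-s$ and $r(C)<|C|$, formula (\ref{eq:gp}) shows that $|C\cap E_a|>p$ for some $a$. The set $C\cap E_a$ is then dependent, so minimality gives $C\subseteq E_a$, and $r(C)=p$. By (\ref{eq:gp}) and $s<p$, a column lies in the span of $C$ exactly when it belongs to $E_a$. \hfill$\square$

\section{Proofs of the Intermediate Results}
\noindent\textbf{Proof of Lemma~\ref{lm:false}}\\
The $(X,X)$ block of the identity $\bP^2=\bP$ reads
\[
\bP_{X\bar X}(\bP_{X\bar X})^T=\bP_{XX}-(\bP_{XX})^2.
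\]
Taking traces gives the equality in (\ref{eq:false}).

The eigenvalues of $\bP_{XX}$ lie in $[0,1]$. The rows of $\bV$ indexed by $X$ have the same rank as $\bD_X$, so exactly $r(X)$ of these eigenvalues are nonzero.

Consider the directions of innovation of $X$, namely the vectors $\bc\in\spn\bD$ that are orthogonal to all columns in $\bar X$. They form a space of dimension $r(E)-r(\bar X)$, on which $\bc\mapsto\bD^T\bc$ is injective. Each vector $\bD^T\bc$ is supported on $X$ and is fixed by $\bP$. Therefore $\bP_{XX}$ has the eigenvalue 1 with multiplicity at least $r(E)-r(\bar X)$.

At most $r(X)-r(E)+r(\bar X)=\lambda(X)$ eigenvalues $\theta$ remain in $(0,1)$. Each contributes $\theta(1-\theta)\le1/4$ to the trace. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:mix}}\\
Define the potential
\[
\Psi(\bF)=\frac{\det(\bF\bF^T)}{|\det\bF_{S'}|\,|\det\bF_{T'}|}.
\]
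By the Cauchy--Binet formula, the numerator is at least $(\det\bF_{S'})^2+(\det\bF_{T'})^2$, so $\Psi\ge2$. Multiplying $\bF$ by a nonzero scalar changes neither $\Psi$ nor the MFC matrix $\bP=\bF^T(\bF\bF^T)^{-1}\bF$. We may thus start with an integer matrix. Then $\log\Psi\le\log\det(\bF\bF^T)$, which is polynomial in the input size.

Use (A1) to test the required inequalities. If they fail for a group $Q$, we obtain a nonzero rational vector $\bu_0$ supported on $Q$ such that $\hat\bu_0^T\bP\hat\bu_0\notin[\frac15,\frac45]$. Here a hat denotes normalization to unit $\ell_2$-norm.

Scale $\bu_0$ so that $\|\bu_0\|_\infty=40q$, and round its entries to the nearest integers to obtain $\bu$. This vector is also supported on $Q$. Since $|Q|\le q$,
\[
\|\hat\bu-\hat\bu_0\|_2\le\frac{2\|\bu-\bu_0\|_2}{\|\bu_0\|_2}\le\frac{\sqrt q}{40q}\le\frac1{40}.
\]
The quadratic form changes by at most $1/20$. So $\theta=\hat\bu^T\bP\hat\bu$ satisfies $\theta\le1/4$ or $\theta\ge3/4$.

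Put $\gamma=2$ in the first case and $\gamma=1/2$ in the second, and let
\[
\bH=\bI+(\gamma-1)\hat\bu\hat\bu^T.
\]
This matrix is rational, invertible, and block diagonal. Since $Q$ lies in $S'$ or in $T'$, replacing $\bF$ by $\bF\bH$ multiplies the denominator of $\Psi$ by $\gamma$. Also $\bH\bH^T=\bI+(\gamma^2-1)\hat\bu\hat\bu^T$, so the matrix determinant lemma gives
\[
\frac{\Psi(\bF\bH)}{\Psi(\bF)}=\frac{1+(\gamma^2-1)\theta}{\gamma}.
\]
This ratio is $(1+3\theta)/2$ in the first case and $2-3\theta/2$ in the second. In both cases it is at most $7/8$.

We replace $\bF$ by $\bF\cdot2\|\bu\|_2^2\bH$ and repeat. As $\Psi\ge2$ throughout, the process stops after polynomially many steps. Each multiplier $2\|\bu\|_2^2\bH$ is an integer matrix with entries of magnitude $O(q^3)$, so each step adds $O(\log(2q))$ bits to the entries. The product of the multipliers is the required $\bG$. \hfill$\square$

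\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:reduce}}\\
Extend a basis of $X$ to a basis of $E$ by adding a set $C\subseteq\bar X$. Then $|C|=r(E)-r(X)$, and $r(Y\cup C)=r(Y)+|C|$ for all $Y\subseteq X$. Extend $C$ to a basis $C\cup W$ of $\bar X$, so that $|W|=r(\bar X)-|C|=\lambda(X)$.

Form $N$ by contracting $C$ and keeping $X\cup W$. For $Y\subseteq X$,
\begin{align*}
r_N(Y)&=r(Y),\\
r_N((X\setminus Y)\cup W)&=r(\bar Y)-|C|,\\
r_N(X\cup W)&=r(E)-|C|.
\end{align*}
Hence $\lambda_N(Y)=\lambda(Y)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:link}}\\
Let $E_0=E\setminus(S\cup T)$. Apply (A2) to the rank functions $r_1(U)=r(S\cup U)-r(S)$ and $r_2(U)=r(T\cup U)-r(T)$ on $E_0$. Let $I,U$ be its output, and put $Z=S\cup U$. The equality in (A2) becomes
\[
q=\lambda(Z)=|I|+r(S)+r(T)-r(E).
\]
Form $N_0$ by contracting $I$ and keeping $S\cup T$. Since $I$ is independent for both $r_1$ and $r_2$, the sets $S$ and $T$ keep their ranks in $N_0$. The rank of $N_0$ is at most $r(E)-|I|$. Hence $\lambda_{N_0}(S)\ge q$, and (\ref{eq:minor}) applied to $Z$ gives equality.

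Apply Lemma~\ref{lm:reduce} to $N_0$ with $X=S$. This gives a minor on $S\cup T'$ with $T'\subseteq T$ and $|T'|=q$, in which $S$, and hence $T'$, has connectivity $q$. Apply the lemma to this minor with $X=T'$. This gives a minor $N$ on $S'\cup T'$ with $S'\subseteq S$, $|S'|=q$, and $\lambda_N(T')=q$.

In $N$, the sets $S'$ and $T'$ have $q$ vectors each, and their spans share $q$ dimensions. Both are therefore bases of $N$. Expressing all the columns in one of these bases gives $\bF$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:group}}\\
Write $B(c,\rho)=\{i\in W:x(i,c)\le\rho\}$.

\emph{Distant pairs.} Repeatedly remove a farthest pair from the remaining points of $W$. This gives disjoint pairs $(a_t,b_t)$ for $1\le t\le L=\lfloor K/2\rfloor$, with distances $\ell_1\ge\dots\ge\ell_L$. Let $c$ be the leftover point if $K$ is odd, and let $c=a_L$ otherwise. The point $c$ was present when each pair was chosen, so $x(a_t,c)\le\ell_t$ and $x(b_t,c)\le\ell_t$. By (\ref{eq:spread}), $2\sum_t\ell_t\ge1$. Since $\sum_{t\le L}1/t\le1+\log L\le J^2$, there is an index $h$ with
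\begin{equation}\label{eq:h}
h\,\ell_h\ge\frac1{2J^2}.
\end{equation}

\emph{A scale of slow growth.} For $0\le j\le J$ and $t\le h$, put $\rho_j=4^{-j-1}\ell_h$ and
\[
v_t(j)=|B(a_t,\rho_j)|\cdot|B(b_t,\rho_j)|.
\]
These numbers lie between 1 and $K^2\le(4^J)^J$. So each $t\le h$ has an index $j\in\{1,\dots,J\}$ with $v_t(j-1)\le4^Jv_t(j)$. Keep at least $h/J$ pairs that share such an index $j$. Let $\rho=\rho_j$, and let $U$ be the set of endpoints of the kept pairs. Neither factor of $v_t$ decreases when the radius grows, so
\begin{equation}\label{eq:growth}
|B(u,4\rho)|\le4^J|B(u,\rho)|\qquad\text{for all }u\in U.
\end{equation}

\emph{Centers.} Choose a maximal set $C\subseteq U$ with pairwise distances greater than $4\rho$. Assign each $u\in U$ to a point of $C$ within distance $4\rho$. The ends of a kept pair are at distance at least $\ell_h\ge16\rho$, so they are assigned to different points. The kept pairs thus form a loopless multigraph on $C$. Color $C$ red and blue greedily so that at least half of its edges, and hence at least $h/(2J)$ edges, join different colors.

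The balls $B(c,\rho)$ with $c\in C$ are disjoint. Let $S$ be the union of the red balls and $T$ the union of the blue balls, and let $\pi$ send each ball to its center. Properties (a), (b), and (c) follow.

\emph{Sizes.} Each edge that joins different colors comes from a pair with an endpoint within $4\rho$ of a red center. These endpoints are distinct, because the pairs are disjoint. By (\ref{eq:growth}),
\[
|S|\ge4^{-J}\sum_{c\text{ red}}|B(c,4\rho)|\ge\frac{h}{2J\,4^J}.
\]
The same bound holds for $|T|$. Using $\rho\ge4^{-J-1}\ell_h$ and (\ref{eq:h}), we obtain
\[
\rho\min\{|S|,|T|\}\ge\frac{h\,\ell_h}{8J\,16^J}\ge\frac1{16J^3\,16^J}=\frac4{\alpha(K)}.
\]
This is (d). Every step of the construction takes polynomial time. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:tree}}\\
Suppose there is no such edge. Orient every edge toward the side that has more than $2h/3$ marked leaves, and take a node with no outgoing edge. It is not a leaf, because $2h/3>1$. Its three branches then have fewer than $h/3$ marked leaves each, which is impossible. \hfill$\square$

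\end{document}
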